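# Exponential lower bounds for Monte Carlo fictitious play in drone assignment games

Claude

*Autonomous unpublished manuscript*

Monte Carlo fictitious play (MCFP) was proposed as an efficient way to find a pure Nash equilibrium (NE) of an identical interest game, and was tested on a game that assigns $n$ drones to $n$ targets. Each iteration of its mixed version uses an auxiliary tree game with probability $\alpha$ and the original game otherwise. We show that the method does not scale on this benchmark. If $\alpha\ge n^{-1/2}\ln n$, then on *every* instance it needs more than $e^{\alpha n/1000}$ iterations, with probability tending to one. If a fixed fraction of the targets are each the unique nearest target of at least two drones, as in the published test instance, then it needs $e^{\Omega(n)}$ iterations with any prescribed probability below one, uniformly over *all* $\alpha\in[0,1]$. We also construct planar instances on which the version with $\alpha=0$ stops in polynomial time with probability tending to one. Mixing in the tree game at any fixed positive rate can therefore turn a polynomial running time into an exponential one.

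**Key words:** Game theory, equilibrium computation, fictitious play, target assignment, lower bounds

---

## 1. Introduction

Fictitious play (FP) converges to the set of mixed equilibria in identical interest games (Monderer and Shapley 1996), and sampling makes its iterations cheap (Lambert et al. 2005). Applications such as target assignment require a pure NE. Building on Dolinskaya et al. (2016), Kiatsupaibul et al. (2024) propose several single-sample algorithms for this purpose. MCFP-S, which is equivalent to their MCFP-O, works in the original game. MCFP-I works in an auxiliary tree game. MCFP-M mixes the two, aiming to combine the speed of the former with the convergence guarantee of the latter. The main test case is the drone assignment game of Swenson et al. (2018) with ten drones. The authors close by asking how many iterations MCFP needs, and in which classes of games it performs well.

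Known lower bounds do not answer these questions for the drone game. Brandt et al. (2013) and Panageas et al. (2023) give exponential lower bounds for classical FP in potential games, and Anagnostides et al. (2026) give a doubly exponential one with many players. These results use games built for the purpose. Query lower bounds for local search (Aldous 1983) also concern worst-case utility functions. The drone game, by contrast, is easy: one pass of sequential best replies finds a pure NE with $n^2$ utility evaluations. We know of no previous lower bound for MCFP on it.

We establish the following results.

(i) If $\alpha\ge n^{-1/2}\ln n$, then on every instance MCFP-M needs more than $e^{\alpha n/1000}$ iterations with probability $1-o(1)$. This includes MCFP-I, which is the case $\alpha=1$.

(ii) If a fixed fraction of the targets are each the unique nearest target of at least two drones, then MCFP-M needs $e^{\Omega(n)}$ iterations with any prescribed probability below one. This holds however $\alpha\in[0,1]$ is tuned, so it includes MCFP-S. The hypothesis covers the instance of Kiatsupaibul et al. and, with high probability, uniformly random planar instances.

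(iii) There are planar instances on which MCFP-S stops in polynomial time with probability $1-o(1)$. Thus (ii) needs some hypothesis on the instance, and the mixed algorithm can be exponentially slower than one of its components.

For comparison, guessing profiles uniformly at random finds a pure NE after $n^n/n!\le e^n$ trials on average. Both lower bounds hold for any rule by which tree players on the drawn path choose their replies, so a more accurate evaluation of their actions cannot help. Our results are asymptotic, and we have not optimized constants. They do not contradict the experiments with ten drones.

Two mechanisms drive the bounds. First, a collision in a tree iteration injects noise into later iterations, which causes further collisions. This resembles pull rumor spreading (Karp et al. 2000) on the random recursive graphs studied by Devroye and Janson (2011). Second, a best reply to one sample has no tendency to resolve competition for a target. The urn view of sampled FP goes back to Kaniovski and Young (1995), and persistent miscoordination under small samples is known in two-action population games (Arigapudi et al. 2023). We show that an inequality of this kind holds target by target in the $n$-player game, and that its effect survives the tree iterations.

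Section 2 describes the game and Section 3 the algorithms. Sections 4, 5 and 6 prove (i), (ii) and (iii), respectively.

## 2. The drone assignment game in strategic form

There are $n$ drones and $n$ targets. An *instance* is a matrix of weights $v_{ij}>0$. In the application, $v_{ij}$ is the reciprocal of the distance from drone $i$ to target $j$, so we call a target of larger weight *nearer*. A profile $\mathbf x\in\{1,\dots,n\}^n$ gives every drone the utility

$$w(\mathbf x)=\sum_{i=1}^n v_{ix_i}\,\mathbf 1(x_{i'}\ne x_i\text{ for all }i'\ne i).$$

A target is *free for* drone $i$ if no other drone uses it. Part (b) below appears in the proof of Proposition 5 of Kiatsupaibul et al. (2024).

**Proposition 1.** *(a) The best replies of a drone are its nearest free targets. (b) The pure NE are the permutations. (c) A profile of simultaneous best replies to $\mathbf x$ is a permutation if and only if $\mathbf x$ is.*

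*Proof of Proposition 1.* Every drone has a free target. Taking a free target $j$ adds $v_{ij}>0$ to the utility generated by the other drones, while taking any other target adds at most zero. This gives (a). In a permutation, each drone's only free target is its current one. If two drones share a target, that target is free for nobody and appears in no best reply. This gives (b) and (c). ■

Drone $f$ is a *fan* of target $j$ if $j$ is its unique nearest target. A target is *contested* if it has at least two fans.

**Example 1.** In the instance of Kiatsupaibul et al. (2024, Section 6.2), $n$ is even and target $j$ lies on the unit circle at angle $2\pi j/n$. For odd $j$, drones $j$ and $j+1$ lie at angular distances $\pi/(16n)$ and $\pi/(2n)$ from target $j$. Both are its fans, so $n/2$ targets are contested. ◁

**Example 2.** Place the drones and targets independently and uniformly in a square, and divide it into $\lfloor\sqrt n\rfloor^2$ equal square cells. Call the concentric square with one fifth of a cell's side its core. With probability bounded away from zero, a given cell contains exactly one target, and its core contains that target and at least two drones. That target is then contested. Moving one point changes the number of such cells by at most two. By inequality (1) below, $\Omega(n)$ targets are contested with probability $1-e^{-\Omega(n)}$. ◁

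## 3. MCFP on the drone assignment game

The tree players, or *nodes*, of Stage $i$ are the sequences $(x_1,\dots,x_{i-1})$. Iteration $k$ of MCFP-M can be written as follows. All elementary random choices are independent.

**Mixed Monte Carlo fictitious play (MCFP-M)**

**Step 1** *Choose a type.* The iteration is a *tree iteration* with probability $\alpha$ and a *structured iteration* otherwise.

**Step 2** *Draw a path.* For $i=1,\dots,n$, at the node $(x_1,\dots,x_{i-1})$, choose a *pointer* $J_{k,i}$ uniformly from $\{1,\dots,k-1\}$.

- If iteration $J_{k,i}$ was structured, let $x_i$ be the reply of drone $i$ in that iteration.
- If it was a tree iteration in which the current node stored a reply, let $x_i$ be that reply.
- Otherwise, and always when $k=1$, let $x_i$ be a *fresh action* $\xi_{k,i}$, uniform on $\{1,\dots,n\}$.

**Step 3** *Reply.* In a structured iteration, every drone best replies to $\mathbf x$, and these replies form the output. In a tree iteration, the nodes on the drawn path compute and store replies. The output follows these replies up to and including the first one that differs from the draw. Its remaining coordinates are independent and uniform.

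**Step 4** *Stop* if the output is a pure NE.

Averaging over the pointer in Step 2 gives formula (4) of Kiatsupaibul et al. (2024). Their tree players choose replies by sampling completions of the path. We allow any rule that does not look at future random choices. The case $\alpha=0$ is MCFP-S, and $\alpha=1$ is MCFP-I.

Let $T$ be the iteration at which the algorithm stops. For the analysis, we let it continue after $T$. An iteration is *spoiled at Stage $i$* if the first $i$ coordinates of its draw contain a repeated target.

**Lemma 1.** *Let $h\le n/2$. Given the past and a draw that is spoiled at Stage $n-h$, the output is a pure NE with probability at most $2^{-h}$.*

*Proof of Lemma 1.* In a structured iteration the probability is zero, by Proposition 1(c). In a tree iteration, the output can be a permutation only if it leaves the draw by Stage $n-h$. Its last $h$ coordinates are then uniform, and they complete a permutation with probability at most $h!/n^h\le2^{-h}$. ■

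We use the bounded differences inequality (McDiarmid 1989). If $F$ is a function of $n$ independent variables, and changing one variable changes $F$ by at most $a$, then

$$E\,e^{\lambda(F-EF)}\le e^{\lambda^2na^2/8}\quad\text{for all real }\lambda. \tag{1}$$

In particular, each tail at distance $t$ from the mean has probability at most $e^{-2t^2/(na^2)}$.

Let $\tau_k$ be the fraction of tree iterations among the first $k$. These averages form a reverse martingale, so the maximal inequalities of Doob and Kolmogorov give

$$P\Big(\sup_k\tau_k>b\Big)\le\frac{\alpha}{b},\qquad P\Big(\inf_{k\ge K_0}\tau_k<\frac\alpha2\Big)\le\frac4{\alpha K_0}. \tag{2}$$

## 4. A lower bound for every instance

**Theorem 1.** *As $n\to\infty$, we have $P(T\le e^{\alpha n/1000})\to0$, uniformly over all instances and all $\alpha\in[n^{-1/2}\ln n,\,1]$.*

A node without repeated targets stores nothing in an iteration that was spoiled at an earlier stage. A pointer to such a tree iteration therefore produces a fresh action, which is likely to cause a new collision. The next lemma measures how quickly this spreads. For a set $S$ of positive integers, call $l\in S$ *exposed* if at most half of $1,\dots,l-1$ belong to $S$.

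**Lemma 2.** *The exposed elements contribute at least one third of $\Psi(S)=\sum_{l\in S}l^{-2}$.*

*Proof of Lemma 2.* Let $y$ be the least positive integer with $|S\cap[1,y]|>y/2$. If there is none, every element is exposed. Otherwise, the elements up to $y$ are exposed and contribute at least $1/(2y)$, while those beyond $y$ contribute at most $1/y$. ■

*Proof of Theorem 1.* Put $K=\lfloor e^{\alpha n/1000}\rfloor$ and $K_0=\lceil\sqrt n/(\ln n)^{2/3}\rceil$. Let $n_1,n_2,n_3$ be the integer parts of $0.8n$, $0.85n$, $0.9n$.

Without changing the law of the algorithm, we generate fresh actions as follows. List the targets with those already used on the path first, and take the one in position $\omega_{k,i}$, where the $\omega_{k,i}$ are independent and uniform on $\{1,\dots,n\}$. We then have the following implication.

$(*)$ *If $J_{k,i}$ is a tree iteration spoiled at Stage $i-1$, and $\omega_{k,i}<i$, then iteration $k$ is spoiled at Stage $i$.*

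*The first iterations.* Let $A$ be the event that all iterations $k\le K_0$ are spoiled at Stage $n_1$. We show that $P(A)\to1$. The first draw is uniform, so it is spoiled at Stage $\lfloor n/2\rfloor$ with probability $1-o(1)$.

Suppose iteration 1 is a tree iteration. For $2\le k\le K_0$, the events $\{J_{k,i}=1,\ \omega_{k,i}<i\}$ with $n/2+1<i\le n_1$ are independent, and each has probability at least $1/(2K_0)$. By $(*)$, iteration $k$ is unspoiled at Stage $n_1$ with probability at most $e^{-0.1n/K_0}$.

Suppose instead that iteration 1 is structured. The number of targets drawn at most once has mean $(2/e+o(1))n$. By (1), it is at most $0.75n$ with probability $1-o(1)$. Every reply is such a target. Hence the first $n_1$ drones contain at least $0.02n$ disjoint pairs with equal first replies. Iteration $k$ is spoiled if both pointers of one pair equal 1. For $2\le k\le K_0$, this fails with probability at most $e^{-0.02n/K_0^2}$.

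In both cases a union bound over $k$ gives $P(A)\to1$.

*The tree iterations.* By (2), with probability $1-o(1)$ we have $\tau_k\ge\alpha/2$ for all $k\ge K_0$. Fix a sequence of types with this property, and let $t_1<t_2<\cdots$ be its tree iterations.

Set $S_{n_1}=\{l:t_l>K_0\}$. For $i>n_1$, obtain $S_i$ from $S_{i-1}$ by removing every $l$ such that

$$\omega_{t_l,i}<i\quad\text{and}\quad J_{t_l,i}=t_{l'}\ \text{ for some }l'\notin S_{i-1}.$$

These sets depend only on the types and on the variables $J,\omega$ of stages after $n_1$. We analyze them without conditioning on $A$. On $A$, induction and $(*)$ show that $t_l$ is spoiled at Stage $i$ whenever $l\notin S_i$.

Given $S_{i-1}$, an exposed element $l$ is removed with probability at least

$$\frac{\tau_{t_l-1}}2\cdot\frac{i-1}n\ge\frac\alpha6.$$

Lemma 2 now gives, for large $n$,

$$E\,\Psi(S_{n_2})\le2(1-\alpha/18)^{n_2-n_1}\le2e^{-\alpha n/400}.$$

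By Markov's inequality, $S_{n_2}$ meets $[1,K]$ with probability at most $2K^2e^{-\alpha n/400}=o(1)$. So, with probability $1-o(1)$, all tree iterations up to $K$ are spoiled at Stage $n_2$.

*All iterations.* Let $K_0<k\le K$. Except with probability $(1-3\alpha/8)^{n_3-n_2}\le e^{-\alpha n/60}$, some stage $i\in(n_2,n_3]$ has a pointer to a tree iteration and has $\omega_{k,i}<i$. By $(*)$ and a union bound, all iterations up to $K$ are spoiled at Stage $n_3$ with probability $1-o(1)$. Lemma 1 then gives $P(T\le K)\le o(1)+K2^{-0.1n}=o(1)$. ■

## 5. A lower bound for every mixing parameter

Theorem 1 suggests taking $\alpha$ very small. The next result shows that this fails when many targets are contested. In this section, $c$ and $C$ denote positive constants that depend only on $\rho$ and may change from line to line. By enlarging $C$, we may assume that $n$ is large.

**Theorem 2.** *Let $\rho>0$. For every instance with at least $\rho n$ contested targets and every $\alpha\in[0,1]$,*

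$$P(T\le e^{cn})\le C(\alpha+e^{-cn}).$$

**Corollary 1.** *For all $\rho,\delta>0$ there is $\gamma>0$ such that the following holds for all large $n$. For every instance with at least $\rho n$ contested targets and every $\alpha\in[0,1]$, we have $P(T>e^{\gamma n})\ge1-\delta$.*

*Proof of Corollary 1.* Use Theorem 2 if $\alpha\le\delta/(2C)$, and Theorem 1 otherwise. ■

### 5.1. Structured iterations

Let $p_{ij}=p_{ij}(s)$ be the fraction of the first $s$ structured replies of drone $i$ that equal $j$. For a target $j$, a fan $f$ of $j$, and a drone $i\ne f$, define the *gap*

$$d=1-p_{ij}+p_{fj}.$$

The gap is small when $i$ has settled on $j$ and $f$ has given it up. For a profile $\mathbf x$, let $X_i=\mathbf 1(x_i=j)$, let $Z$ indicate that no drone other than $i,f$ uses $j$, and set

$$\Delta=1-Z(X_i-X_f)\in\{0,1,2\}.$$

**Lemma 3.** *A structured iteration with draw $\mathbf x$ increases $sd$ by at least $\Delta$ and at most 2. We have $\Delta=0$ only if $i$ alone uses $j$. In MCFP-S, conditionally on the past, $E\Delta\ge\min(1,d)$.*

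*Proof of Lemma 3.* The fan replies $j$ exactly when $Z(1-X_i)=1$. Drone $i$ replies $j$ only if $Z(1-X_f)=1$. This gives the first claim, and the second is immediate. In MCFP-S the coordinates of the draw are independent, so $E\Delta=1-(EZ)(1-d)$. ■

Suppose that $d\le1$ in MCFP-S. Scaling $\Delta$ down gives a variable $\Delta^*\in[0,\Delta]$ such that the next gap $d'$ satisfies

$$d'\ge d+\frac{\Delta^*-d}{s+1},\qquad E\Delta^*=d,\qquad \operatorname{Var}\Delta^*\le2d. \tag{3}$$

For each contested target $j$, fix two fans, and pair every drone $i$ with one of these two that differs from $i$. Let $d_j$ be the smallest of the resulting $n$ gaps, and call a drone attaining it the *leader*. By Lemma 3, the gaps of any two drones sum to at least 1. So at most one gap is at most $1/3$. For $s\ge3$, a gap above $1/3$ is still above $1/4$ after the next structured iteration.

For $0<\eta\le1/4$, define

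$$\phi_\eta(d)=1-\big((1-d/\eta)^+\big)^2,\qquad \Phi^\eta_s=\sum_{j\text{ contested}}\phi_\eta(d_j(s)).$$

The function $\phi_\eta$ is nondecreasing and concave, and its derivative is $2/\eta^2$-Lipschitz. For $s\ge3$, only leaders with gap at most $1/3$ affect the next change of $\Phi^\eta_s$.

**Lemma 4.** *There is $\beta\in(0,\rho/10]$, depending only on $\rho$, such that in MCFP-S, with probability at least $1-Ce^{-cn}$, we have $\Phi^{1/4}_s\ge\beta n$ for all $s\ge1$.*

*Proof of Lemma 4.* Write $\phi=\phi_{1/4}$ and $\Phi_s=\Phi_s^{1/4}$. Each target is unused in the first draw with probability at least $1/4$. By (1), at least $\rho n/5$ contested targets are unused, except with probability $e^{-cn}$. These have $sd_j(s)\ge1$ for all $s$. Hence $\Phi_s\ge\rho n/5$ for $s\le3$.

Let $s\ge3$. For $d\le1/3$ we have $\phi(d)\ge3d$, so Taylor's formula gives

$$E\,\phi\Big(d+\frac{\Delta^*-d}{s+1}\Big)\ge\phi(d)-\frac{32d}{(s+1)^2}\ge\theta_s\phi(d),\qquad\theta_s=1-\frac{11}{(s+1)^2}.$$

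Let $\Phi^*$ be the potential obtained by updating each gap $d_j\le1/3$ to its lower bound in (3). Then

$$\Phi_{s+1}\ge\Phi^*\ge\theta_s\Phi_s+\zeta_{s+1},$$

where $\zeta_{s+1}$ is $\Phi^*$ minus its conditional mean. One coordinate of the draw affects two targets and changes $\Phi^*$ by at most $32/(s+1)$. By (1), the conditional mean of $e^{\lambda\zeta_{s+1}}$ is at most $\exp(128\lambda^2n/(s+1)^2)$.

The products $\kappa_s=\prod_{l=3}^{s-1}\theta_l$ decrease to an absolute constant $\kappa>0$, and

$$\Phi_s/\kappa_s\ge\Phi_3+\sum_{l=4}^s\zeta_l/\kappa_l.$$

Since $\sum l^{-2}<\infty$, the exponential maximal inequality shows that the martingale on the right ever falls below $-\rho n/10$ with probability at most $e^{-cn}$. Take $\beta=\kappa\rho/10$. ■

### 5.2. The effect of tree iterations

Tree iterations destroy the independence used in Lemma 3, and even a small bias could close the gaps over exponentially many iterations. We show that the fresh actions outweigh this bias. Put $\varepsilon=\beta/10$ and $\eta=\varepsilon/16$, and from now on write $\Phi_s=\Phi^\eta_s$.

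**Lemma 5.** *Condition on a sequence of types with $\tau_k\le1/10$ for all $k$, whose first $s_0$ iterations are structured. With probability at least $1-Ce^{-cn}-Ce^{-cs_0}$, we have $\Phi_s\ge\beta n/2$ for all $s\ge1$.*

*Proof of Lemma 5.* We may assume that $s_0$ exceeds a large constant. Since $\phi_\eta\ge\phi_{1/4}$, Lemma 4 gives $\Phi_s\ge\beta n$ for all $s\le s_0$, except with probability $Ce^{-cn}$.

*Few drones settle on the same target.* Say that drone $i$ *clashes* at time $s$ if $p_{ij},p_{i'j}\ge0.9$ for some $j$ and some $i'\ne i$. In that case, both frequencies were at least $0.8$ throughout $[s/2,s]$.

Whenever $i$ and another drone both have frequency at least $0.8$ on a target, the other drone draws it with probability at least $0.7$. The structured reply of $i$ then avoids that target. A clash allows at most $0.1s$ such replies in $\lfloor s/2\rfloor$ consecutive trials. By Azuma's inequality, it has probability at most $Ce^{-cs}$.

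By Markov's inequality and a sum over $s$, at most $\varepsilon n$ drones clash at every time $s\ge s_0$, except with probability $Ce^{-cs_0}$.

Now condition on the past just before structured iteration number $s+1$, and let $\tau$ be the current fraction of tree iterations. Suppose that at most $\varepsilon n$ drones clash and that $\beta n/2\le\Phi_s\le\beta n$. We claim that

$$E[\Phi_{s+1}-\Phi_s]\ge-Cn/s^2. \tag{4}$$

*The draw is likely to leave any given path.* Call the last $\lfloor\varepsilon n\rfloor$ drones *late* and the others *early*. Let $e_i=1-\max_jp_{ij}$. We first show that $\sum_{i\text{ early}}e_i\ge3$.

Suppose not. Then all but $\varepsilon n+3\sqrt n$ drones have $e_i\le n^{-1/2}$. Call these drones settled. Settled drones that do not clash have distinct most frequent targets, so at most $2\varepsilon n+3\sqrt n$ targets lack such an owner. At most $\varepsilon n+3\sqrt n$ targets have an unsettled fan. Every other contested target has $d_j\le2n^{-1/2}$. Hence $\Phi_s\le3\varepsilon n+C\sqrt n<\beta n/2$, a contradiction.

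Now fix any profile. To agree with it on all early stages, the draw must never copy a structured reply that differs from it on those stages. This has probability at most

$$\prod_{i\text{ early}}\big(1-(1-\tau)e_i\big)\le e^{-2.7}<\tfrac14. \tag{5}$$

*The drift of one gap.* Consider a contested target $j$ with $d_j\le\eta$. Let $\ell$ be its leader and $f$ the fan paired with $\ell$, and let $\Delta_j$ and $Z$ refer to this pair. We call all other drones *third drones*.

Let $\hat X$ indicate that the pointer of $\ell$ selects either a tree iteration or a structured reply $j$. Let $\check X$ indicate that the pointer of $f$ selects a structured reply $j$. Then $Y=\hat X-\check X\ge X_\ell-X_f$, and $Y$ depends only on these two pointers. Since $E[1-Y]=(1-\tau)d_j$,

$$E\Delta_j\ge E[1-ZY]=(1-\tau)d_j+P(Y=1,Z=0)-P(Y=-1,Z=0). \tag{6}$$

Also $P(Y=1)\ge(1-\eta)^2\ge3/4$ and $P(Y=-1)\le\eta^2$.

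Let $z$ be the probability that some third drone copies a structured reply $j$. Let $\mu_j$ be the expected number of stages whose pointer selects a tree iteration, and for which $j$ is either the fresh action or the reply stored at that stage in that iteration. A tree iteration stores at most one reply per stage, so $\sum_j\mu_j\le2\tau n$. The pointers and fresh actions of third drones are independent of $Y$. Therefore

$$P(Y=-1,Z=0)\le\eta^2(z+\mu_j),\qquad P(Y=1,Z=0)\ge\tfrac34z. \tag{7}$$

We need a second lower bound on $P(Y=1,Z=0)$. With probability at least $\tau\varepsilon/2$, some late third drone has fresh action $j$ and a pointer to a tree iteration. Condition on the pointers and fresh actions of all late third drones, and let $J$ be the pointer of the first such drone. This conditioning affects neither $Y$ nor the early stages.

By (5), with conditional probability at least $1/2$, we have $Y=1$ and the draw leaves the path of iteration $J$ at an early stage. That drone then uses its fresh action, so $Z=0$. Hence $P(Y=1,Z=0)\ge\tau\varepsilon/4$.

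Averaging this bound with the one in (7), and substituting into (6), gives

$$E\Delta_j-d_j\ge-\tau\eta+\frac{\tau\varepsilon}8-\eta^2\mu_j=\frac{\tau\varepsilon}{16}-\eta^2\mu_j.$$

*The drift of the potential.* Put $g_j=(1-d_j/\eta)^+\in[0,1]$. Then $\sum_jg_j\ge\sum_jg_j^2\ge\rho n-\Phi_s\ge\rho n/2$. Consequently,

$$\sum_jg_j(E\Delta_j-d_j)\ge\tau n\Big(\frac{\varepsilon\rho}{32}-2\eta^2\Big)\ge0.$$

Since $\phi_\eta'(d_j)=2g_j/\eta$, Lemma 3 and Taylor's formula give (4).

*The potential stays large.* We always have $|\Phi_{s+1}-\Phi_s|\le Cn/s$. By the maximal form of Azuma's inequality, the martingale part of $\Phi_s-\Phi_{s_0}$ stays within $\beta n/10$ of zero, except with probability $2e^{-cs_0}$.

Outside the exceptional events, suppose that $\Phi$ first falls below $\beta n/2$ at time $s$. Sum its increments from the last earlier time at which it was at least $\beta n$. The first increment is at least $-Cn/s_0$, and (4) applies to all the others. Hence

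$$\Phi_s\ge\beta n-\beta n/5-Cn/s_0>\beta n/2,$$

a contradiction. ■

*Proof of Theorem 2.* Put $b=\eta\beta/96$. By (2), $\sup_k\tau_k\le b$ except with probability $C\alpha$. The number $s_0$ of iterations before the first tree iteration satisfies $Ee^{-cs_0}\le C\alpha$. By Lemma 5, or Lemma 4 if $\alpha=0$, we have $\Phi_s\ge\beta n/2$ for all $s$, except with probability $C(\alpha+e^{-cn})$.

A structured first iteration stops with probability $n!/n^n\le Ce^{-cn}$. It remains to show that any later iteration that begins with $\tau\le b$ and $\Phi_s\ge\beta n/2$ stops with conditional probability at most $Ce^{-cn}$. A union bound then proves the theorem, with a smaller $c$.

Form $\tilde{\mathbf x}$ from the draw by independently resampling, from the structured history, each coordinate whose pointer selects a tree iteration. The coordinates of $\tilde{\mathbf x}$ are independent, with probabilities $p_{ij}$. Call a target *bad* in a profile if it is not used exactly once. Fix a contested $j$, and let $i$ maximize $p_{ij}$.

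If $p_{ij}\le1/2$, put $\lambda=\sum_{i'}p_{i'j}$. Then $j$ is used exactly once in $\tilde{\mathbf x}$ with probability at most $2\lambda e^{-\lambda}<3/4$.

If $p_{ij}>1/2$, conditioning on the other drones shows that $j$ is bad with probability at least $1-p_{ij}$. It is also bad with probability at least $p_{fj}/2$, where $f$ is the fan paired with $i$.

In either case, $j$ is bad with probability at least $\min(1/4,d_j/3)\ge\eta\phi_\eta(d_j)/6$. The expected number of bad targets in $\tilde{\mathbf x}$ is therefore at least $8bn$.

By (1), except with probability $Ce^{-cn}$, there are at least $7bn$ bad targets in $\tilde{\mathbf x}$, and at most $2bn$ coordinates were resampled. The actual draw then has at least $3bn$ bad targets. A profile whose first $n-h$ coordinates are distinct has at most $2h$ bad targets. So the draw is spoiled at Stage $n-\lceil bn\rceil$, and Lemma 1 completes the proof. ■

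## 6. An instance on which mixing is harmful

Place target $j$ at $L^{2j}(1,j)$ and drone $i$ at $L^{2i+1}(\frac12-i,1)$ in the plane. Up to a term that depends only on $i$, their squared distance is

$$(1+j^2)L^{4j}+\big(2(i-j)-1\big)L^{2i+2j+1}.$$

Let $L$ be large in terms of $n$. This expression is negative for $j=i$. It is positive of order $L^{2i+2j+1}$ for $j<i$, and positive of order $L^{4j}$ for $j>i$. Hence drone $i$ ranks target $i$ first and the other targets in increasing order of index. Call this instance $\Xi_n$.

**Theorem 3.** *There is an absolute constant $C$ such that MCFP-S stops on $\Xi_n$ within $n^C$ iterations with probability $1-o(1)$. For every fixed $\alpha>0$, MCFP-M needs more than $e^{\alpha n/1000}$ iterations on $\Xi_n$ with probability $1-o(1)$.*

*Proof of Theorem 3.* The second statement follows from Theorem 1. For the first, let $\alpha=0$ and $K=n^{200}$. Call a draw or reply of drone $i$ an *error* if it differs from $i$. Drone $j$ replies with an error exactly when another drone draws $j$. So the number of erroneous replies in an iteration equals the number of distinct targets among its erroneous draws.

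*Errors are few.* Let $V$ be the lowest target unused in the first draw, with $V=n+1$ if there is none. Occupancy numbers are negatively associated (Dubhashi and Ranjan 1998), so the probability that targets $1,\dots,j$ are all used is at most the product of the individual probabilities. Thus $P(V>j)\le(3/4)^j$.

Every erroneous first reply is at most $V$. One that is below $V$ comes from the only drone that drew that target. Let $W_k$ count the erroneous replies in the first $k$ iterations, omitting those of iteration 1 that equal $V$. Then $W_1\le V$ and

$$W_{k+1}\le W_k+B_{k+1}+I_{k+1}.$$

Here $B_{k+1}$ is the number of pointers that select a counted error, and $I_{k+1}$ indicates that some pointer selects an omitted one. Given the past, $B_{k+1}$ has mean $W_k/k$ and variance at most $W_k/k$, and $EI_{k+1}\le n/k$. It follows that

$$\frac{W_k}k\le V+M_k+\sum_{l=2}^k\frac{I_l}l,\qquad M_k=\sum_{l=1}^{k-1}\frac{B_{l+1}-W_l/l}{l+1}.$$

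Taking expectations gives $EW_k\le k(4+\ln k)$. The martingale $M_k$ therefore has variance bounded by an absolute constant. Also $E\sum_{l>n}I_l/l\le1$. So $W_{3K}\le6K\ln n$ with probability $1-o(1)$, and then

$$\sum_{i\ne j}p_{ij}(k)\le7\ln n\qquad\text{for all }K\le k\le3K. \tag{8}$$

*No drone takes over another's target.* For $i\ne j$, let $d_{ij}(k)=1-p_{ij}(k)+p_{jj}(k)$. This is a gap in the sense of Section 5.1, since drone $j$ is a fan of target $j$. Fix the pair and write $D_k=kd_{ij}(k)$, a nondecreasing sequence of integers.

If $D_2=0$, then in both of the first two iterations drone $i$ replies $j$ and drone $j$ does not. The first iteration forces $j\le V$, and forces $i$ to have drawn $j$. The second forces $i\le V$. The probability that some drone $i\le V$ first draws a target $j\le V$ is at most $P(V>n^{1/4})+n^{-1/2}=o(1)$. In the expectations that follow, we restrict to the event that $D_2\ge1$ for all pairs. This event is determined by the first two iterations.

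Define $G(d)=\ln(1/(2d))-1+2d$ for $d\le1/2$, and $G(d)=0$ for $d\ge1/2$. This function is nonincreasing, convex and continuously differentiable. It satisfies $G''(d)\le d^{-2}$ and $\ln(1/d)\le G(d)+2$.

Call the pair *active* at time $k\ge8$ if $d_{ij}(k)\le3/4$. If it is inactive, then $G(d_{ij}(k+1))=0$. If it is active, then (3), Taylor's formula and Lemma 3 give the conditional bounds

$$E\,G(d_{ij}(k+1))\le G(d_{ij}(k))+\frac1{kD_k},\qquad E\Big[\frac1{D_k}-\frac1{D_{k+1}}\Big]\ge\frac{D_k/k}{D_k(D_k+2)}\ge\frac1{3kD_k}.$$

Let $\sigma_{ij}$ be the first active time, or infinity if there is none. When it is finite, $D_{\sigma_{ij}}\ge\sigma_{ij}/8$. Also $G(d_{ij}(8))\le8/\sigma_{ij}$. Summing the first bound and telescoping the second gives

$$E\,G(d_{ij}(K))\le32\,E[1/\sigma_{ij}].$$

By time $\sigma_{ij}$, drone $i$ has replied $j$ at least $\sigma_{ij}/4$ times, and at least $\sigma_{ij}/8$ of these errors are counted in $W$. Since $\sum_{k\ge\sigma}k^{-3}\ge1/(2\sigma^2)$, we get

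$$\sum_{i\ne j}\frac1{\sigma_{ij}}\le16\sum_{k\ge1}\frac{W_k}{k^3}.$$

The right side has mean bounded by an absolute constant. By Markov's inequality, with probability $1-o(1)$,

$$\sum_{i\ne j}G(d_{ij}(K))\le\ln n. \tag{9}$$

*The identity is drawn.* Drone $j$ replies $j$ in iteration $k+1$ with conditional probability $Q_j(k)=\prod_{i\ne j}(1-p_{ij}(k))$. By Azuma's inequality, with probability $1-o(1)$, every $j$ satisfies

$$2Kp_{jj}(2K)\ge\sum_{k=K}^{2K-1}Q_j(k)-K^{2/3}. \tag{10}$$

Assume (8)–(10), and put

$$b_j=\sum_{i:\,i\ne j}\Big(G(d_{ij}(K))+\frac8K\sum_{k=K}^{2K-1}p_{ij}(k)\Big),\qquad\text{so that}\quad\sum_jb_j\le57\ln n.$$

We claim that drone $j$ has replied $j$ at least $Ke^{-b_j-3}$ times by iteration $2K$. If $p_{jj}(K)\ge d_{ij}(K)/2$ for some $i\ne j$, this already holds at iteration $K$.

Otherwise, $1-p_{ij}(k)\ge d_{ij}(K)/4$ for all $i\ne j$ and $K\le k\le2K$. Treating $p_{ij}(k)\le1/2$ and $p_{ij}(k)>1/2$ separately, we obtain

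$$-\ln(1-p_{ij}(k))\le G(d_{ij}(K))+8p_{ij}(k).$$

By Jensen's inequality, the sum in (10) is at least $Ke^{-b_j}$. This exceeds $2K^{2/3}$, and the claim follows.

Now let $2K\le k<3K$. The claim gives $p_{jj}(k)\ge e^{-b_j-5}$ for every $j$. By (8), at most $14\ln n$ drones have $p_{jj}(k)<1/2$, and the product of $p_{jj}(k)$ over the other drones is at least $n^{-14}$. Hence

$$\prod_jp_{jj}(k)\ge n^{-57-70-14}=n^{-141}.$$

This product is the conditional probability of drawing the identity permutation, which stops the algorithm. The probability that all $K$ of these bounds hold, yet the identity is never drawn, is at most $(1-n^{-141})^K=o(1)$. Thus $T\le3K$ with probability $1-o(1)$. ■

## 7. Conclusion

On drone assignment games in which a fixed fraction of the targets are contested, no choice of mixing parameter makes MCFP-M subexponential, and neither does any improvement to the replies of its tree players. For a fixed positive mixing parameter, the same is true on every instance. Since an optimal NE is a pure NE, these bounds also apply to the time until the algorithm outputs an optimal assignment. An efficient variant must change something else, such as the uniform sampling of history, the simultaneous single-sample replies, or the way the output is formed.

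Three questions remain. First, which instances does MCFP-S solve in polynomial time? Theorems 2 and 3 show that the answer depends on the geometry. Second, does Theorem 1 hold whenever $\alpha n/\ln n\to\infty$? Third, our proofs use the equality of the numbers of drones and targets. How many spare targets would make these algorithms efficient?

## References

Aldous D (1983) Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.* 11(2):403–413.

Anagnostides I, Panageas I, Patris N, Sandholm T (2026) (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248.

Arigapudi S, Heller Y, Schreiber A (2023) Heterogeneous noise and stable miscoordination. arXiv:2305.10301.

Brandt F, Fischer F, Harrenstein P (2013) On the rate of convergence of fictitious play. *Theory Comput. Syst.* 53(1):41–52.

Devroye L, Janson S (2011) Long and short paths in uniform random recursive dags. *Ark. Mat.* 49(1):61–77.

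Dolinskaya IS, Epelman MA, Şişikoğlu Sir E, Smith RL (2016) Parameter-free sampled fictitious play for solving deterministic dynamic programming problems. *J. Optim. Theory Appl.* 169:631–655.

Dubhashi D, Ranjan D (1998) Balls and bins: A study in negative dependence. *Random Structures Algorithms* 13(2):99–124.

Kaniovski YM, Young HP (1995) Learning dynamics in games with stochastic perturbations. *Games Econom. Behav.* 11(2):330–363.

Karp R, Schindelhauer C, Shenker S, Vöcking B (2000) Randomized rumor spreading. *Proc. 41st IEEE Sympos. Foundations of Computer Science*, 565–574.

Kiatsupaibul S, Pedrielli G, Ryan CT, Smith RL, Zabinsky ZB (2024) Monte Carlo fictitious play for finding pure Nash equilibria in identical interest games. *INFORMS J. Optim.*, doi:10.1287/ijoo.2021.0024.

Lambert TJ, Epelman MA, Smith RL (2005) A fictitious play approach to large-scale optimization. *Oper. Res.* 53:477–489.

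McDiarmid C (1989) On the method of bounded differences. *Surveys in Combinatorics*, 148–188 (Cambridge University Press).

Monderer D, Shapley LS (1996) Fictitious play property for games with identical interests. *J. Econom. Theory* 68(1):258–265.

Panageas I, Patris N, Skoulakis S, Cevher V (2023) Exponential lower bounds for fictitious play in potential games. *Adv. Neural Inform. Processing Systems* 36. arXiv:2310.02387.

Swenson B, Eksin C, Kar S, Ribeiro A (2018) Distributed inertial best-response dynamics. *IEEE Trans. Autom. Control* 63(12):4294–4300.
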